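# A Szegő curve for the Sinc-Nyström method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinc-Nyström method advances a differential equation over $(0,T)$ by means of one dense matrix $I^{(-1)}D$. Its parallel-in-time preconditioners are applied by diagonalizing a rank-one modification $S(\omega)D$ of that matrix. In this paper we ask where the eigenvalues of these matrices lie. We treat the single-exponential map with $2M+1$ points and the usual step $h=\sqrt{\gamma/M}$, with $\gamma>0$ fixed and $M\to\infty$. First, we show that the spectrum of $I^{(-1)}D/(Th)$ converges, without outliers, to an explicit system of curves. In particular, the spectral radius of $I^{(-1)}D$ is asymptotic to $Th/\min\{\pi^2,2\gamma\}$. Second, every eigenvector matrix of $I^{(-1)}D$ has condition number at least $\exp\big((\min\{2\gamma,11.43\ldots\}-o(1))/h\big)$. Both results have versions for exponentially small $\omega$, apart from one borderline rate. The proofs rest on strong asymptotics for the stability function, which also show that $|k|Th=4\pi$ is the threshold for resolving a frequency $k$.

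## 1. Introduction

Sinc methods [10] owe their root-exponential accuracy to a change of variables that sends $(0,T)$ to the real line, where a uniform grid of step $h$ is used. For $y'=Ky+f$, the Sinc-Nyström method leads to the all-at-once matrix $\mathcal A=I\otimes I-I^{(-1)}D\otimes K$. Liu and Wu [3] precondition it by
$$\mathcal P(\omega)=I\otimes I-S(\omega)D\otimes K,\qquad S(\omega)=I^{(-1)}-\tfrac\omega2e_me_m^{\mathsf T},$$
where $e_m$ is the vector of ones. If $S(\omega)D=V_\omega\,{\rm diag}(\lambda_j)V_\omega^{-1}$, the diagonalization technique of [4] reduces the preconditioning step to independent solves with $I-\lambda_jK$. The spectrum of $\mathcal P^{-1}(\omega)\mathcal A$ is located in [3]. Here we ask *where the shifts $\lambda_j$ themselves lie*, including the unmodified case $\omega=0$. The Volterra operator approximated by $I^{(-1)}D$ has spectrum $\{0\}$, so the answer is a property of the discretization.

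Our answer has two parts, both for $h=\sqrt{\gamma/M}$ and $M\to\infty$. First, for $\omega=0$ the numbers $Th/\lambda_j$ accumulate exactly on an explicit system of curves (Theorem 3.8). The curves leave the imaginary axis at $\pm4\pi\mathrm i$ along the arcs
$$\zeta=2\pi\Big(\sqrt{b^2-\sin^2b}\pm \mathrm i\,(1+b\cot b)\Big),$$
and their distance from the origin is $\min\{\pi^2,2\gamma\}$. This gives the asymptotic spectral radius. Second, we find the exact exponential size of the resolvent between the curves and deduce a root-exponential lower bound for ${\rm Cond}_2(V_0)$ (Theorem 3.9). Rapid growth of this condition number was observed numerically in [3], and it is the reason a preconditioner is used there. Our bound shows that no scaling of the eigenvectors removes it. Both theorems also cover $\omega=e^{-(\beta+o(1))/h}$ with $\beta>0$ and $\beta\ne2\gamma$.

A further contribution concerns the function $z(\mu)$ on which the analysis in [3] is based. It is shown there that $0\le z(\mu)<2$ for $\mu\ge0$ and that $|z(\mu)-1|=1$ for imaginary $\mu$. The function $1-z$ is the stability function of the method. We determine its leading term, constant included, when $\mu Th$ tends to a point of the closed right half-plane off the limit curves (Theorem 3.6). This yields the numerical phase of unresolved waves. It also yields the local pattern of the shifts for fixed $\omega$, away from two transition points (Theorem 3.10).

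Earlier work on these eigenvalues centers on Stenger's conjecture that they lie in the open right half-plane. Han and Xu [1] proved this for the factor $I^{(-1)}$. Okayama [7] showed that the spectrum of the full matrix eventually lies in any given disk about the origin. Yamamoto and Tanaka [13] bounded the convergence factor of a Gauss–Seidel splitting for the double-exponential map. The convergence theory in [6] keeps the differential equation fixed, whereas the eigenvalues are governed by coefficients of size $1/h$. We know of no earlier determination of the limiting spectrum or of the asymptotic spectral radius. Our model is the Szegő curve for the zeros of the exponential's Taylor polynomials [11], and its extension to Padé approximants by Saff and Varga [9]. Those polynomials are explicit, while here we work with the discrete solution itself. We use Stenger's contour estimates [10], a positive commutator in the manner of Mourre [5], an adjoint error representation, and a Wiener–Hopf argument.

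Section 2 introduces the matrices and the stability function. Section 3 contains the asymptotic analysis and the spectral theorems. Section 4 works out the results for the parameters of [3], and Section 5 concludes.

## 2. The Sinc-Nyström method and the stability function

### 2.1. The Sinc-Nyström method

Fix $T,\gamma>0$; in the notation of [3], $\gamma=\pi d/\alpha$. Let $m=2M+1$, $h=\sqrt{\gamma/M}$ and
$$t(x)=\frac1{1+e^{-x}},\qquad v(x)=t'(x)=\frac1{2+2\cosh x},\qquad J(x)=\frac12+\int_0^x{\rm Sinc}(u)\,du,$$
where ${\rm Sinc}(u)=\sin(\pi u)/(\pi u)$. For a function $F$ we write $F_j=F(jh)$. With indices running from $-M$ to $M$,
$$A:=I^{(-1)}=[J(l-j)]_{l,j},\qquad D=Th\,{\rm diag}(v_j),\qquad S(\omega)=A-\tfrac\omega2e_me_m^{\mathsf T},\quad 0\le\omega\le1 .$$
Since $J(x)+J(-x)=1$, we have $A+A^{\mathsf T}=e_me_m^{\mathsf T}$. Hence $D^{1/2}S(\omega)D^{1/2}$ has positive semidefinite symmetric part. The spectrum $\sigma(S(\omega)D)$ therefore lies in the closure of $\mathbb C_+=\{\Re\zeta>0\}$.

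Norms are Euclidean, and $C,c$ denote positive constants independent of $M$. We write $F\lesssim F'$, or $F=O^*(F')$, when $|F|\le Ch^{-C}F'$.

### 2.2. The stability function

Consider $y'=-\mu y$, $y(0)=1$, and put
$$\zeta=\mu Th=\xi+\mathrm i\eta,\qquad Q(x)=\zeta v(x),\qquad \mathbf Q={\rm diag}(Q_j)=\mu D .$$
In the variable $x$, the exact solution is $Y(x)=e^{-\zeta t(x)/h}$. The numerical solution is the entire function
$$y(x)=1-\sum_{|j|\le M}Q_jy_jJ(x/h-j),\qquad \mathbf y=(y_j)_{|j|\le M}=(I+A\mathbf Q)^{-1}e_m .$$
Its value at the final time is the stability function
$$R(\zeta)=y(+\infty)=1-e_m^{\mathsf T}\mathbf Q(I+A\mathbf Q)^{-1}e_m=1-z(\mu).$$
The following rough bound will be sufficient for us.

**Lemma 2.1.** *For $\zeta$ in a bounded subset of $\overline{\mathbb C}_+$, the matrix $I+A\mathbf Q$ is invertible and $\|(I+A\mathbf Q)^{-1}\|\le CM^3$.*

*Proof.* Let $L={\rm diag}(j)$. Suppose $e_m^{\mathsf T}f=0$ and set $F(\theta)=\sum f_je^{-\mathrm ij\theta}$. The entries of $Af$ are Fourier coefficients of $F(\theta)/(\mathrm i\theta)$ on $(-\pi,\pi)$, and $Lf$ corresponds to $\mathrm iF'$. Parseval's identity and an integration by parts give
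$$-2\Re\,(Lf)^*Af=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(|F|^2)'}{\theta}d\theta=\frac{|F(\pi)|^2}{\pi^2}+\frac1{2\pi}\int_{-\pi}^\pi\frac{|F|^2}{\theta^2}d\theta\ge\|Af\|^2. \tag{2.1}$$
Now let $(I+A\mathbf Q)u=r$ and $k=e_m^{\mathsf T}\mathbf Qu$. Multiplying by $(\mathbf Qu)^*$ and taking real parts, we get
$$\sum_j\Re Q_j\,|u_j|^2+\tfrac12|k|^2\le C\|u\|\|r\|.$$
Take $f=\mathbf Qu-k\delta_0$, where $\delta_0$ is the unit vector of index $0$. Then $e_m^{\mathsf T}f=0$, $Lf=L\mathbf Qu$ and $Af=r'-u$, where $r'=r-kA\delta_0$ satisfies
$$\|r'\|\le\|r\|+C(M\|u\|\|r\|)^{1/2}.$$
By (2.1),
$$\|u-r'\|^2\le2\Re\,(L\mathbf Qu)^*(u-r')\le CM\|u\|(\|r\|+\|r'\|).$$
Thus $\|u\|\le CM(\|r\|+\|r'\|)$, and $\|u\|\le CM^3\|r\|$ follows. ∎

**Lemma 2.2.** *Let $\varpi=\omega/(2-\omega)$. For $\zeta\in\overline{\mathbb C}_+$,*
$$\det(I-S(\omega)\mathbf Q)=(1-\tfrac\omega2)\,(R(\zeta)+\varpi)\det(I+A\mathbf Q). \tag{2.2}$$
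*Moreover $|R|\le1$ on $\overline{\mathbb C}_+$, and $R(\zeta)\overline{R(-\bar\zeta)}\equiv1$. For bounded $\zeta\in\overline{\mathbb C}_+$ with $R(\zeta)\ne-\varpi$,*
$$\|(I-S(\omega)\mathbf Q)^{-1}\|\lesssim|R(\zeta)+\varpi|^{-1}\lesssim1+\|(I-S(\omega)\mathbf Q)^{-1}\|. \tag{2.3}$$

*Proof.* We have $I-S(\omega)\mathbf Q=I+A^{\mathsf T}\mathbf Q-(1-\frac\omega2)e_me_m^{\mathsf T}\mathbf Q$. Reversing the order of the indices turns $A^{\mathsf T}$ into $A$ and fixes $e_m$ and $\mathbf Q$. The determinant formula for rank-one updates now gives (2.2).

For $\omega=0$ it reads $R(\zeta)=p(-\zeta)/p(\zeta)$, where $p$ is a real polynomial without zeros in $\overline{\mathbb C}_+$. This proves the claims about $R$. The first inequality in (2.3) follows from the Sherman–Morrison formula and Lemma 2.1. The second follows from the reverse update,
$$1+(1-\tfrac\omega2)\,e_m^{\mathsf T}\mathbf Q(I-S(\omega)\mathbf Q)^{-1}e_m=\big[(1-\tfrac\omega2)(R+\varpi)\big]^{-1}.\qquad∎$$

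Thus the nonzero eigenvalues of $S(\omega)D$, with multiplicity, are the numbers $Th/\zeta$ with $R(\zeta)=-\varpi$.

## 3. The asymptotics and the spectrum analysis

We show that one of three terms dominates $R$: the exact value $e^{-\zeta/h}$, a term caused by truncating the grid, or a saddle point term caused by aliasing. The eigenvalues accumulate where the dominant term changes.

### 3.1. The phase function and the error representation

Every $\zeta\in\overline{\mathbb C}_+$ can be written uniquely as
$$\zeta=2\pi\mathrm i(1+\cosh w),\qquad w=a-\mathrm ib,\quad a\ge0,\quad0\le b\le\pi .$$
The function $w(\zeta)$ is continuous, and it is analytic in $\mathbb C_+$. We have
$$\begin{aligned}\xi&=2\pi\sinh a\sin b,& \eta&=2\pi(1+\cosh a\cos b),\\ |\zeta|&=2\pi(\cosh a+\cos b),& |\zeta-4\pi\mathrm i|&=2\pi(\cosh a-\cos b).\end{aligned}\tag{3.1}$$
Define
$$\Phi(\zeta)=2\pi\mathrm i\,(1+w+e^{-w}),\qquad\text{so that}\quad\Phi'=1-\tanh\frac w2=1-\frac{\sinh a-\mathrm i\sin b}{\cosh a+\cos b}. \tag{3.2}$$
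Then $\Re\Phi$ is strictly decreasing in $\eta$ on $\mathbb C_+$. We put
$$G(\zeta)=\Re\Phi(\xi+\mathrm i|\eta|)=\min\{\Re\Phi(\zeta),\Re\Phi(\bar\zeta)\}.$$
For $\eta\ge0$,
$$G=2\pi(b-e^{-a}\sin b),\qquad \xi-G=2\pi(\cosh a\sin b-b). \tag{3.3}$$
So $G$ vanishes on the two rays $\xi=0$, $|\eta|\ge4\pi$ and is positive elsewhere.

Let $\zeta\neq0$ and $\eta\ge0$, so that $b<\pi$. The function $\phi(x)=\zeta t(x)-\mathrm i\pi x$ has critical points $\pm w$, and
$$\phi(-w)=\tfrac12\Phi,\qquad\phi''(-w)=\kappa:=\mathrm i\pi\tanh\tfrac w2,\qquad\phi(x)+\phi(-x)=\zeta .$$
For real $p$ we have $t(p\pm\mathrm ib)=\frac12+\frac{\sinh p\pm\mathrm i\sin b}{2(\cosh p+\cos b)}$. Together with (3.1) this gives
$$\Re\big[\zeta t(p\pm\mathrm ib)\big]+\pi b=\frac G2+\frac{\sin b}{\cosh p+\cos b}\Big(\pi\big(\cosh(p+a)-1\big)+\frac{1\mp1}2\,\eta\Big). \tag{3.4}$$

Until the end of Section 3.3, $\zeta=\zeta_M\in\overline{\mathbb C}_+$ tends to a point $\zeta_0=\xi_0+\mathrm i\eta_0$ as $M\to\infty$, possibly along a subsequence. Constants may depend on this sequence, and $a_0,b_0$ are the limits of $a,b$. Since $R(\bar\zeta)=\overline{R(\zeta)}$, we assume $\eta\ge0$.

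Put $\tau=e^{-Mh}=e^{-\gamma/h}$. If $\zeta_0\ne0$, let $B=b$ and $\epsilon=e^{-G(\zeta)/(2h)}$. If $\zeta_0=0$, let $B=\pi/2$ and $\epsilon=e^{-1/h}$. For large $M$,
$$|Y(x)|\le\epsilon\,e^{\pi B/h}\qquad(|\Im x|\le B). \tag{3.5}$$
In the first case this follows from (3.4) and the maximum principle, and in the second from $|t|\le1$. Since $|Y'/Y|\le C/h$, the bound holds for $|\Im x|\le B+h$ up to a constant factor.

Let $s(x)=\sin(\pi x/h)$, and let $F$ be bounded and analytic on $|\Im x|\le H<\pi$. The residue theorem gives the Sinc interpolation formula [10]
$$Q(x)F(x)-\sum_{j\in\mathbb Z}Q_jF_j\,{\rm Sinc}(x/h-j)=\frac{s(x)}{2\pi\mathrm i}\oint_{|\Im u|=H}\frac{Q(u)F(u)}{(u-x)s(u)}\,du,\qquad|\Im x|<H. \tag{3.6}$$

**Lemma 3.1.** *We have $y-Y\lesssim(\epsilon+\tau)e^{\pi|\Im x|/h}$ for $|\Im x|\le B$, and $y\lesssim(\epsilon+\tau)e^{\pi|\Im x|/h}$ for $|\Im x|\ge B$.*

*Proof.* Let $\widetilde Y(x)=1-\sum_{j\in\mathbb Z}Q_jY_jJ(x/h-j)$. Then $h(\widetilde Y-Y)'$ is the left side of (3.6) with $F=Y$. Take $H=B+h$, so that $|Y/s|\le C\epsilon$ on the contour, and integrate horizontally from $-\infty$ to $x$. An integration by parts gives $|\int_{-\infty}^xs(x')(u-x')^{-1}dx'|\le Ce^{\pi|\Im x|/h}$. Hence
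$$\widetilde Y-Y\lesssim\epsilon\,e^{\pi|\Im x|/h}\qquad(|\Im x|\le B). \tag{3.7}$$
With $\mathbf Y=(Y_j)_{|j|\le M}$,
$$\big[(I+A\mathbf Q)(\mathbf y-\mathbf Y)\big]_l=\widetilde Y_l-Y_l+\sum_{|j|>M}J(l-j)Q_jY_j . \tag{3.8}$$
Since $|Y|\le1$ on $\mathbb R$, Lemma 2.1 gives $\|\mathbf y-\mathbf Y\|\lesssim\epsilon+\tau$. As $|J(x)|\le Ce^{\pi|\Im x|}$, we obtain $y-\widetilde Y\lesssim(\epsilon+\tau)e^{\pi|\Im x|/h}$ everywhere. This proves the first claim.

By (3.5), the second claim holds on $\Im x=\pm B$. It extends by the maximum principle, applied to the bounded functions $ye^{\pm\mathrm i\pi x/h}$ on $\pm\Im x\ge B$. ∎

By (3.6) with $F=y$, the defect of the numerical solution is
$$\mathcal E:=hy'+Qy=s\rho+\sum_{|j|>M}Q_jy_j\,{\rm Sinc}(x/h-j),\qquad\rho(x)=\frac1{2\pi\mathrm i}\oint_{|\Im u|=H}\frac{Q(u)y(u)}{(u-x)s(u)}du . \tag{3.9}$$
The function $\rho$ does not depend on $H$ and is analytic for $|\Im x|<\pi$. By Lemma 3.1, on each closed substrip,
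$$\rho\lesssim\frac{\epsilon+\tau}{1+|x|},\qquad\rho'\lesssim\frac{\epsilon+\tau}{(1+|x|)^2}.$$
We also need the adjoint solution $Z(x)=Y(-x)=e^{-\zeta/h}/Y(x)$, which satisfies $h(Zy)'=Z\mathcal E$.

Below, integrals containing $e^{\pm\mathrm i\pi x/h}$ over unbounded horizontal paths are improper. We estimate their tails after one integration by parts. This makes them absolutely convergent and costs at most a power of $h$, because $\rho'$ and $Z'/Z=Q/h$ are integrable.

**Lemma 3.2.** *We have*
$$R=e^{-\zeta/h}+\frac1h\int_{\mathbb R}Zs\rho\,dx+\sum_{|j|>M}Q_jy_jZ_j+O^*(\epsilon\tau). \tag{3.10}$$
*The integral is $O^*(\epsilon(\epsilon+\tau))$, and the sum is $O^*(\tau(e^{-\xi/h}+\epsilon+\tau))$.*

*Proof.* Integrate $h(Zy)'=Z\mathcal E$ over $\mathbb R$ and insert (3.9). Split each sine into two exponentials, and move the part containing $e^{\pm\mathrm i\pi x/h}$ to $\Im x=\pm(B+h)$. There $|Ze^{\pm\mathrm i\pi x/h}|\le C\epsilon$, which bounds the integral in (3.10). Taking the residue at $x=jh$ into account, the same shift gives
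$$\frac1h\int_{\mathbb R}Z(x)\,{\rm Sinc}(x/h-j)\,dx=Z_j+O^*(\epsilon)$$
uniformly in $j$. Finally, $\sum_{|j|>M}|Q_j|\lesssim\tau$, and Lemma 3.1 gives $y_j\lesssim1$ and $y_jZ_j=e^{-\zeta/h}+O^*(\epsilon+\tau)$. ∎

### 3.2. The case of a dominant truncation term

**Lemma 3.3.** *If $2\gamma<\min\{\xi_0,G(\zeta_0)\}$, then $R=-\dfrac{\zeta_0^2\tau^2}{8\pi^2M}(1+o(1))$.*

*Proof.* Here $\epsilon\le\tau e^{-c/h}$ and $e^{-\xi/h}\le\tau^2e^{-c/h}$. For $j>M$,
$$Q_{\pm j}=\zeta e^{-jh}(1+O(\tau)),\quad Y_{-j}=Z_j=1+O^*(\tau),\quad Y_j=Z_{-j}=O(e^{-\xi/h}),\quad y_j=O^*(\tau).$$
Lemma 3.2 therefore gives $R=\zeta\sum_{l>M}e^{-lh}y_l+O(\tau^2e^{-c/h})$. In particular $R=O^*(\tau^2)$. Inserting $y_l=R+\sum_{|j|\le M}J(j-l)Q_jy_j$, we find
$$R=\mathbf k^{\mathsf T}\mathbf Q\mathbf y+O(\tau^2e^{-c/h}),\qquad k_j=\zeta\sum_{l>M}J(j-l)e^{-lh}.$$
The standard representation of the sine integral [8, §6.7] gives
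$$J(-n)=\frac{(-1)^n}\pi\int_0^\infty\frac{e^{-\pi nu}}{1+u^2}du,\qquad n=1,2,\dots. \tag{3.11}$$
So the series for $k_j/\zeta$ alternates with decreasing terms, and $|k_j|\le C\tau/(M+1-j)$.

Let $\check k_l=k_{-l}$ and $\vartheta=\zeta\sum_{j>M}e^{-jh}=O^*(\tau)$. The right side of (3.8) equals $\vartheta-\check k_l+O(\tau e^{-c/h})$. Since $(I+A\mathbf Q)^{-1}e_m=\mathbf y$, it follows that
$$(1-\vartheta)R=\mathbf k^{\mathsf T}\mathbf Q\mathbf Y-\mathbf k^{\mathsf T}\mathbf Q(I+A\mathbf Q)^{-1}\check{\mathbf k}+O(\tau^2e^{-c/h}).$$
With $E={\rm diag}(v_j^{1/2})$ we have $\mathbf Q(I+A\mathbf Q)^{-1}=E(\zeta^{-1}I+EAE)^{-1}E$, and the middle factor has norm at most $1/\Re\zeta^{-1}$. Hence the second term is bounded by
$$C\sum_jv_j|k_j|^2\le C\tau^2\big(h^{-1}M^{-2}+e^{-Mh/2}\big)=o(\tau^2/M).$$

For the first term, let $l>M$. By (3.7),
$$\sum_{j\in\mathbb Z}J(j-l)Q_jY_j=\widetilde Y_l-\widetilde Y(+\infty)=O(\tau e^{-c/h}),$$
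and the terms with $j>M$ obey the same bound. So we may replace the sum over $|j|\le M$ by minus the sum over $j<-M$. Up to $O(\tau^2e^{-c/h})$, formula (3.11) then gives
$$\mathbf k^{\mathsf T}\mathbf Q\mathbf Y=-\zeta^2\sum_{j,l>M}J(-j-l)e^{-(j+l)h}=-\frac{\zeta^2\tau^2e^{-2h}}\pi\int_0^\infty\frac{e^{-2\pi(M+1)u}\,du}{(1+e^{-\pi u-h})^2(1+u^2)} .$$
The last integral is $(1+o(1))/(8\pi M)$. ∎

### 3.3. The case of a dominant saddle point

In the next two lemmas we assume one of the following:

- **(S1)** $\xi_0>0$, $\eta_0>0$ and $G(\zeta_0)<\min\{\xi_0,2\gamma\}$;
- **(S2)** $\xi_0=0$ and $\eta_0>4\pi$.

In both cases $\tau\le\epsilon e^{-c/h}$, and $\kappa$ has a nonzero limit with argument in $[0,\pi/2]$. Square roots are principal.

Put $w'=\overline{w(\bar\zeta)}=a'+\mathrm ib'$. Modulo $2\pi\mathrm i$, the zeros of $Q-\mathrm i\pi$ are $\pm w$, and those of $Q+\mathrm i\pi$ are $\pm w'$. By (3.1), $4\pi\cos b=|\zeta|-|\zeta-4\pi\mathrm i|$, so $\eta_0>0$ implies $b_0<b_0'\le\pi$. Fix $H\in(b_0,b_0')$ and define
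$$N=\sqrt h\,\epsilon+e^{-\pi H/h}\sup_{|\Im x|=H}|y(x)| .$$
Lemma 3.1 gives $N\lesssim\epsilon$. The maximum principle gives $|y|\le Ne^{\pi|\Im x|/h}$ for $|\Im x|\ge H$. We now use (3.9) with contours close to $|\Im u|=\pi$. On each closed substrip of $|\Im x|<\pi$ it yields, with no loss of powers of $h$,
$$|\rho|\le CN(1+|x|)^{-1},\qquad|\rho'|\le CN(1+|x|)^{-2}. \tag{3.12}$$
Uniformly on each closed substrip of $0<\pm\Im x<\pi$, it also yields
$$\mathcal Ee^{\pm\mathrm i\pi x/h}=\pm\tfrac{\mathrm i}2\rho+o(N). \tag{3.13}$$

The first lemma links the initial value to $\rho(-w)$ and the final value to $\rho(w)$.

**Lemma 3.4.** *Under (S1) or (S2),*
$$1=\sqrt{\frac\pi{2h\kappa}}\,e^{\Phi/(2h)}\big(\rho(-w)+o(N)\big),\qquad R=\mathrm i\sqrt{\frac\pi{2h\kappa}}\,e^{-\Phi/(2h)}\big(\rho(w)+o(N)\big). \tag{3.14}$$

*Proof.* Since $N\ge\sqrt h\,\epsilon$, we may discard errors $o(1)$ in the first relation and $o(\epsilon^2)$ in the second.

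*Case (S1).* Here $\Re\kappa$ has a positive limit. For small fixed $\delta$ we therefore have $\Re\phi\le G/2-cu^2$ on the segment $x=-w+\mathrm iu$, $|u|\le\delta$. By Lemma 3.1, $y/Y$ is $1+O(e^{-c/h})$ at the lower end and $O(e^{-c/h})$ at the upper end. Integrate
$$h(y/Y)'=e^{\phi/h}\,\mathcal Ee^{\mathrm i\pi x/h}$$
along the segment. By (3.12), (3.13) and Laplace's method,
$$-1+o(1)=\frac{\mathrm i}{2h}\cdot\mathrm i\sqrt{2\pi h/\kappa}\;e^{\Phi/(2h)}\big(\rho(-w)+o(N)\big).$$
This is the first relation.

By Lemma 3.2,
$$R=\frac{\mathrm i}{2h}\int_{\mathbb R}Z\rho\,(e^{-\mathrm i\pi x/h}-e^{\mathrm i\pi x/h})\,dx+o(\epsilon^2).$$
Move the part with $e^{\mathrm i\pi x/h}$ to $\Im x=b$. Because $\eta_0>0$, identity (3.4) with the lower sign gives $|Ze^{\mathrm i\pi x/h}|\le\epsilon e^{-c/h}$ there, so this part is $o(\epsilon^2)$. Move the other part to $\Im x=-b$. We have $Ze^{-\mathrm i\pi x/h}=e^{-\phi(-x)/h}$, and on this line (3.4) gives
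$$\Re\phi(-x)\ge G/2+c\min\{1,|x-w|^2\}.$$
Laplace's method at $x=w$ gives the second relation.

*Case (S2).* Now $b\to0$ and $a_0>0$. The quantities $\epsilon$, $N$ and $|e^{-\zeta/h}|$ are all $e^{o(1)/h}$, so errors $O(e^{-c/h})$ are negligible. We separate the two saddle points by the entire cutoff
$$\chi(x)=(\pi h)^{-1/2}\int_{-\infty}^xe^{-u^2/h}du .$$
It satisfies $1-\chi(x)=\chi(-x)$ and $|\chi(p+\mathrm iq)|\le e^{(q^2-\min\{p,0\}^2)/h}$. From $h(Zy)'=Z\mathcal E$ we get
$$R=\frac1h\int_{\mathbb R}\chi Z\mathcal E+\int_{\mathbb R}\chi'Zy,\qquad-e^{-\zeta/h}=\frac1h\int_{\mathbb R}(1-\chi)Z\mathcal E-\int_{\mathbb R}\chi'Zy. \tag{3.15}$$
Uniformly for real $p$ and small real $q$,
$$h\ln|Z(p+\mathrm iq)|=-\eta_0v(p)q+O(|q|^3)+o(1). \tag{3.16}$$
The function $\pi-\eta_0v(p)$ has the sign of $|p|-a_0$, and its zeros $\pm a_0$ are simple.

Fix a small $\delta>0$. On $q=\delta$, Lemma 3.1 and (3.16) give
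$$h\ln|\chi'Zy|\le\delta(\pi-\eta_0v(p))-p^2+O(\delta^2)+o(1)\le-c-p^2/2 .$$
So $\int\chi'Zy$ is negligible. The parts of (3.15) containing $\rho e^{\mathrm i\pi x/h}$ are also negligible, since on the same line their exponent is at most $-\pi\delta+O(\delta^2)+o(1)$. The sum in (3.9) contributes $O^*(\tau)$, because on $\mathbb R$ the function $J$ is bounded, while $Z$ and $\chi Z$ are bounded and have total variation $O(1/h)$.

What remains of the first identity in (3.15) is $\frac{\mathrm i}{2h}\int\chi\rho\,e^{-\phi(-x)/h}dx$. Move its path to
$$x=w+u-\mathrm i\,\widehat u,\qquad u\in\mathbb R,\qquad\widehat u=\max\{-\delta,\min\{u,\delta\}\}.$$
On the two horizontal pieces, (3.16) bounds $h\ln|\chi e^{-\phi(-x)/h}|$, up to $o(1)$, as follows:

- by $\pi\delta+O(\delta^2)-p^2$ for $p\le-a_0/2$;
- by $-c\delta+O(\delta^2)$ for $|p|\le a_0/2$;
- by $-c\delta^2+O(\delta^3)$ for $p\ge a_0/2$, where $|\chi|\le2$.

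Here $c$ does not depend on $\delta$, so these pieces are negligible. On the middle piece $\chi=1+O(e^{-c/h})$, and $\Re\phi(-x)\ge G/2+cu^2$ because $\arg\kappa\to\pi/2$. Laplace's method gives the second relation in (3.14).

In the second identity of (3.15) we write $Ze^{-\mathrm i\pi x/h}=e^{(\phi(x)-\zeta)/h}$ and use the path $x=-w+u+\mathrm i\,\widehat u$. The same estimates hold with $p$ replaced by $-p$. The Gaussian integral at $-w$ equals $\mathrm i\sqrt{2\pi h/\kappa}$, and we obtain the first relation. ∎

It remains to compare $\rho(w)$ with $\rho(-w)$. Let $W$ and $W'$ be the values of $w/(2\pi\mathrm i)$ and $w'/(2\pi\mathrm i)$ at $\zeta_0$, and put
$$\Psi(\zeta_0)=\mathrm i\,\frac{\Gamma(1+2W)\,\Gamma(W'-W)\,\Gamma(1-W'-W)}{\Gamma(1-2W)\,\Gamma(W'+W)\,\Gamma(1-W'+W)} .$$
All six arguments have positive real part, so $\Psi(\zeta_0)$ is finite and nonzero.

**Lemma 3.5.** *Under (S1) or (S2), $|\rho(\pm w)|\ge cN$ for large $M$, and $\mathrm i\rho(w)/\rho(-w)\to\Psi(\zeta_0)$.*

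*Proof.* Let $u_\pm=ye^{\pm\mathrm i\pi x/h}$. We first show that, uniformly on the lines $\Im x=\pm H$,
$$u_\pm=\pm\frac{\mathrm i}2\,\frac\rho{Q\mp\mathrm i\pi}+o(N). \tag{3.17}$$
Near the upper line, (3.13) reads $hu_+'+\phi'u_+=\frac{\mathrm i}2\rho+o(N)$, and $|\phi'|=|Q-\mathrm i\pi|\ge c$. Given $x$ on that line, let $\theta=|\phi'(x)|/\phi'(x)$. Integrate the equation from $x-\delta\theta$ to $x$, with $\delta$ small and fixed. The integrating factor is
$$e^{(\phi(x-r\theta)-\phi(x))/h}=e^{(-r|\phi'(x)|+O(r^2))/h},\qquad0\le r\le\delta .$$
By Lemma 3.1 the initial value contributes $O^*(\epsilon e^{-c/h})=o(N)$. By (3.12) the integral equals $\frac{\mathrm i}2\rho(x)/\phi'(x)+o(N)$. The lower line is treated in the same way, with $Q+\mathrm i\pi$ in place of $\phi'$.

By (3.12) and Montel's theorem, every subsequence has a further subsequence along which $\rho/N\to\rho_\infty$ uniformly on closed substrips of $|\Im x|<\pi$. On these substrips $\rho_\infty=O(1/|x|)$. The limit is not identically zero: otherwise (3.17) and the first relation in (3.14) would make both terms in the definition of $N$ equal to $o(N)$.

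By (3.17) and the maximum principle, $u_\pm/N$ converges uniformly on $\pm\Im x\ge H$. Hence $\rho_\infty/(\zeta_0v\mp\mathrm i\pi)$ extends to a bounded analytic function on that half-plane.

These properties determine $\rho_\infty$ up to a factor. With $X=x/(2\pi\mathrm i)$, let
$$\rho_*(x)=\frac{v(x)}{\Gamma(1-X+W)\,\Gamma(1-X-W)\,\Gamma(X+W')\,\Gamma(1+X-W')} .$$
The function $\zeta_0v-\mathrm i\pi$ is a constant multiple of $v\sin\pi(X+W)\sin\pi(X-W)$, and the same holds for $\zeta_0v+\mathrm i\pi$ with $W'$ in place of $W$. By the reflection formula, $\rho_*/(\zeta_0v-\mathrm i\pi)$ and $\rho_*/(\zeta_0v+\mathrm i\pi)$ are nonzero constant multiples of
$$\frac{\Gamma(X-W)\Gamma(X+W)}{\Gamma(X+W')\Gamma(1+X-W')}\qquad\text{and}\qquad\frac{\Gamma(1-X-W')\Gamma(W'-X)}{\Gamma(1-X+W)\Gamma(1-X-W)},$$
respectively. Consider the first quotient on $\Im x\ge H$, the second on $\Im x\le-H$, and $\rho_*$ on $|\Im x|\le H$. In each case all arguments of $\Gamma$ have positive real part. So the function is analytic and has no zeros, and by Stirling's formula its modulus is comparable to $(1+|x|)^{-1}$.

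Therefore $\rho_\infty/\rho_*$ extends to an entire function that is $O(1+|x|)$ and bounded on $\mathbb R$. It is a nonzero constant. Evaluating $\rho_*$ at $X=\pm W$ proves both claims. ∎

**Theorem 3.6.** *Let $\zeta\to\zeta_0=\xi_0+\mathrm i\eta_0$ within $\overline{\mathbb C}_+$ as $M\to\infty$.*

*(a) If $\xi_0<\min\{G(\zeta_0),2\gamma\}$, then $R(\zeta)=e^{-\zeta/h}\big(1+O(e^{-c/h})\big)$.*

*(b) Under (S1) or (S2), $R(\zeta)=\Psi(\zeta_0)\,e^{-\Phi(\zeta)/h}(1+o(1))$. The conjugate formula holds in the lower quadrant.*

*(c) If $2\gamma<\min\{\xi_0,G(\zeta_0)\}$, then $R(\zeta)=-\dfrac{\zeta_0^2}{8\pi^2M}\,e^{-2\gamma/h}(1+o(1))$.*

*(d) For every $\zeta_0$, $\ \limsup h\ln|R(\zeta)|\le-\min\{\xi_0,G(\zeta_0),2\gamma\}$.*

*Proof.* Lemma 3.2 gives $R=e^{-\zeta/h}(1+O^*(\tau))+O^*((\epsilon+\tau)^2)$, which implies (a) and (d). Part (c) is Lemma 3.3. For (b), divide the second relation in (3.14) by the first and apply Lemma 3.5. ∎

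### 3.4. Spectrum analysis for zero or exponentially small $\omega$

We now let $\omega\in[0,1]$ depend on $M$ so that
$$h\ln(1/\omega)\to\beta\in(0,\infty],\qquad\beta\ne2\gamma,\qquad\text{and we put}\quad\nu=\min\{\beta,2\gamma\}. \tag{3.18}$$
The matrix $I^{(-1)}D$ corresponds to $\omega=0$, $\beta=\infty$ and $\nu=2\gamma$. Define
$$g(\zeta)=\min\{\xi,\ \Re\Phi(\zeta),\ \Re\Phi(\bar\zeta),\ \nu\}.$$
Let $\Sigma_\nu$ consist of $\pm4\pi\mathrm i$ and the points of $\mathbb C_+$ at which at least two of these four harmonic functions attain the minimum. Let $b_*=2.0287\ldots$ be the root of $\tan b=-b$ in $(\pi/2,\pi)$, and let
$$\xi_*=2\pi b_*\sin b_*=11.43\ldots$$

**Lemma 3.7.** *The set $\Sigma_\nu$ is unbounded. It is the union of the part of the arcs*
$$\zeta=2\pi\Big(\sqrt{b^2-\sin^2b}\pm\mathrm i(1+b\cot b)\Big),\qquad0\le b\le b_*, \tag{3.19}$$
*on which $\xi\le\nu$, and the following three sets, some of which may be empty: the vertical segment $\{\xi=\nu\le G\}$, the level curves $\{G=\nu\le\xi\}$, and the real points with $G\le\min\{\xi,\nu\}$. For $\nu\ge\xi_*$ it consists of the full arcs and the ray $[\xi_*,\infty)$. Moreover,*
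$$\min_{\Sigma_\nu}|\zeta|=\min\{\pi^2,\nu\},\qquad\max_{\mathbb C_+}g=\min\{\xi_*,\nu\}.$$

*Proof.* By symmetry let $\eta\ge0$. By (3.3), the equation $\xi=G$ in $\mathbb C_+$ means $\cosh a=b/\sin b$, which by (3.1) gives (3.19). The other three sets are the remaining ties in the definition of $g$.

On the positive real axis $\cosh a=-1/\cos b$, and (3.2) gives $dG/d\xi=1-1/\sin b<0$. Thus $G$ decreases there from $2\pi^2$ to $\pi^2$, and it equals $\xi$ only at the endpoint $\xi_*$ of the arcs. Since $G$ also decreases in $|\eta|$, we obtain the maximum of $g$ and the description for $\nu\ge\xi_*$. For fixed $\xi$ we have $G\to0$ as $\eta\to\infty$. So $\Sigma_\nu$ meets every vertical line with $\xi>\max\{\xi_*,\nu\}$.

A point of $\Sigma_\nu\cap\mathbb C_+$ satisfies $\xi\ge\nu$ or $\xi\ge G$. In the second case $\cosh a\ge b/\sin b$, so
$$|\zeta|\ge2\pi\Big(\frac b{\sin b}+\cos b\Big)\ge\pi^2 .$$
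Indeed, the bracket has derivative $\cos b\,(\sin b\cos b-b)/\sin^2b$, so its minimum is at $b=\pi/2$. Also $4\pi>\pi^2$. The value $\min\{\pi^2,\nu\}$ is attained at $\zeta=\nu$ if $\nu\le\pi^2$, and at $\zeta=\pi\sqrt{\pi^2-4}\pm2\pi\mathrm i$ if $\nu\ge\pi^2$. ∎

**Theorem 3.8.** *Assume (3.18). As $M\to\infty$,*
$$\frac1{Th}\,\sigma(S(\omega)D)\longrightarrow\Lambda_\nu:=\{0\}\cup\{1/\zeta:\zeta\in\Sigma_\nu\}$$
*in the Hausdorff metric. In particular,*
$$\max\{|\lambda|:\lambda\in\sigma(S(\omega)D)\}=\frac{Th}{\min\{\pi^2,2\gamma,\beta\}}\,(1+o(1)).$$
*Counting nonzero eigenvalues with multiplicity, the measures $h\sum_\lambda\delta_{Th/\lambda}$ converge vaguely in $\mathbb C_+$ to $-\frac1{2\pi}\Delta g$.*

*Proof.* We claim that
$$h\ln|R(\zeta)+\varpi|\to-g(\zeta_0)\qquad\text{whenever }\zeta\to\zeta_0\in\overline{\mathbb C}_+\setminus\Sigma_\nu . \tag{3.20}$$
Note that $h\ln\varpi\to-\beta$. If $g(\zeta_0)<\nu$, then part (a) or (b) of Theorem 3.6 applies and $\varpi=o(|R|)$. This case includes the imaginary axis without $\pm4\pi\mathrm i$. Otherwise $\nu<\min\{\xi_0,G(\zeta_0)\}$. If $\beta>2\gamma$, part (c) applies and again $\varpi=o(|R|)$. If $\beta<2\gamma$, part (d) gives $R=o(\varpi)$. This proves (3.20).

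By (3.20), no point outside $\Sigma_\nu$ is a limit of zeros of $R+\varpi$ along any subsequence. This applies to $\zeta_0=0$ in particular. So the scaled spectra are bounded, and all their limit points lie in $\Lambda_\nu$.

The functions $h\ln|R+\varpi|$ are subharmonic in $\mathbb C_+$ and uniformly bounded above. Such a sequence has a subsequence converging in $L^1_{\rm loc}$, unless it tends to $-\infty$ locally uniformly [2, Theorem 4.1.9]. Since (3.20) holds almost everywhere, the whole sequence converges to $-g$ in $L^1_{\rm loc}$. Taking Laplacians gives the convergence of the measures.

Every point of $\Sigma_\nu\cap\mathbb C_+$ lies in the support of $\Delta g$. Indeed, if $g$ were harmonic near such a point, the maximum principle would make it coincide there with two distinct harmonic functions. Hence each such point is a limit of zeros. The reciprocals of these points are dense in $\Lambda_\nu$ by Lemma 3.7, which proves the Hausdorff convergence. The spectral radius follows from the same lemma. ∎

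**Theorem 3.9.** *Assume (3.18). For each fixed $\zeta\in\mathbb C_+\setminus\Sigma_\nu$,*
$$\Big\|\Big(I-\frac{\zeta}{Th}S(\omega)D\Big)^{-1}\Big\|=e^{(g(\zeta)+o(1))/h}.$$
*Every matrix $V_\omega$ that diagonalizes $S(\omega)D$ satisfies*
$${\rm Cond}_2(V_\omega)\ge\exp\Big(\frac{\min\{\xi_*,2\gamma,\beta\}-o(1)}h\Big).$$

*Proof.* Since $g(\zeta)>0$, the first claim follows from (2.3) and (3.20). We then use the Bauer–Fike argument (see [12]). The norm above is at most
$${\rm Cond}_2(V_\omega)\max_\lambda|1-\zeta\lambda/(Th)|^{-1},$$
and the maximum stays bounded by Theorem 3.8. Hence $\liminf h\ln{\rm Cond}_2(V_\omega)\ge g(\zeta)$. Take the supremum over $\zeta$ and apply Lemma 3.7. ∎

**Remark 3.1.** The two theorems involve $\beta$ and $\gamma$ only through $\min\{\beta,2\gamma\}$. In this sense, truncating the Sinc grid at $\pm M$ acts like the rank-one modification of [3] with $\omega\approx e^{-2Mh}$. At the excluded rate $\beta=2\gamma$, the number $\varpi$ can cancel the term in Theorem 3.6(c).

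### 3.5. Spectrum analysis for fixed $\omega$

For real $\eta\neq\pm4\pi$, define
$$\ell(\eta)=\begin{cases}1,&|\eta|<4\pi,\\ 1-\sqrt{1-4\pi/|\eta|},&|\eta|>4\pi.\end{cases}$$

**Theorem 3.10.** *Fix a real $\eta\ne\pm4\pi$. Locally uniformly in $u\in\mathbb C$,*
$$R(\mathrm i\eta+hu)/R(\mathrm i\eta)\to e^{-\ell(\eta)u}. \tag{3.21}$$
*Fix also $\omega\in(0,1]$, and let $\lambda$ range over the nonzero eigenvalues of $S(\omega)D$. Every finite limit point of the numbers $Th/\lambda$ is purely imaginary. Write $R(\mathrm i\eta)=-e^{\mathrm i\theta_M}$ with $0\le\theta_M<2\pi$. The eigenvalues for which $T/\lambda-\mathrm i\eta/h$ stays bounded are simple for large $M$, and they are given by*
$$\frac T\lambda=\frac{\mathrm i\eta}h+\frac1{\ell(\eta)}\Big(\ln\frac{2-\omega}\omega+\mathrm i\theta_M+2\pi\mathrm in\Big)+o(1),$$
*with exactly one for each fixed $n\in\mathbb Z$.*

*Proof.* For $\eta>4\pi$ we have $b=0$ and $\cosh^2(a/2)=\eta/(4\pi)$, so $\Phi'(\mathrm i\eta)=\ell(\eta)$ by (3.2). Parts (a) and (b) of Theorem 3.6 therefore give (3.21) for $\Re u\ge0$. The identity $R(\zeta)\overline{R(-\bar\zeta)}=1$ extends it to all $u$.

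Part (d) excludes limit points in $\mathbb C_+$, because $R\to0\ne-\varpi$ there. The last assertion follows from (2.2) and Rouché's theorem, applied to $R(\mathrm i\eta+hu)+\varpi$ and $\varpi-e^{\mathrm i\theta_M-\ell(\eta)u}$. ∎

## 4. Examples

We evaluate the formulas for the parameters $d=\pi/2$ and $\alpha=1$ of [3]. Then $2\gamma=\pi^2$ and $h=\pi/\sqrt{2M}$. No new numerical experiments are reported.

**Example 1: direct diagonalization.** For $\omega=0$, Theorems 3.8 and 3.9 give
$$\max_j|\lambda_j|\sim\frac T{\pi\sqrt{2M}},\qquad{\rm Cond}_2(V_0)\ge e^{(1-o(1))\pi\sqrt{2M}}.$$
At $M=64$ we have $e^{\pi\sqrt{2M}}\approx2.7\times10^{15}$. Although the bound is only asymptotic, this is consistent with [3], where computed condition numbers above $10^{15}$ are reported for $M\ge64$.

**Example 2: a mode of the heat equation.** Let $\mu Th=\xi>0$ be fixed. Since $G>\pi^2$ on the real axis, Theorem 3.6 gives
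$$1-z(\mu)\sim\begin{cases}e^{-\mu T},&\xi<\pi^2,\\[2pt] -\dfrac{\xi^2}{8\pi^2M}\,e^{-\pi\sqrt{2M}},&\xi>\pi^2.\end{cases}$$
So the corresponding eigenvalue $2/(2-\omega z(\mu))$ of $\mathcal P^{-1}(\omega)\mathcal A$ is root-exponentially close to $2/(2-\omega)$.

**Example 3: a mode of the wave equation.** Let $\mu=\mathrm ik$ with $kTh\to\eta$. If $|\eta|<4\pi$, the computed final value equals $e^{-\mathrm ikT}$ up to $O(e^{-c/h})$. For the present parameters the threshold is $|k|T=4\sqrt{2M}$.

If $|\eta|>4\pi$, the final value still has modulus one. By (3.21), however, its phase varies with $k$ as if only the time $\ell(\eta)T$ had elapsed. The maximum error over a frequency interval of length $2\pi/((1-\ell(\eta))T)$ therefore tends to $2$. The time $\ell(\eta)T$ is the total length of the two end intervals on which the local spacing $Thv(x)$ is below the Nyquist spacing $\pi/|k|$.

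## 5. Conclusion

For the single-exponential Sinc-Nyström method with $h=\sqrt{\gamma/M}$, the stability function on the scale $\mu\sim1/(Th)$ is governed by three competing terms: the exact exponential, an aliasing term and a truncation term. Their balance determines the limiting spectrum of $I^{(-1)}D$ and its spectral radius. It also forces every eigenbasis to be root-exponentially ill conditioned.

Our estimate of the condition number is a lower bound only. An upper bound would require control of nearly multiple eigenvalues where the limit curves meet. It would also require the finer structure of the eigenvalues of size $o(h)$, which our scaling sends to the single point $0$. These questions, the borderline rate $\beta=2\gamma$, and the double-exponential map are not treated here.
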